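# Epoch complexity of linear classification: what shuffling buys

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ labelled points in the unit ball can be separated with margin $\gamma$, and that a learner must find a separating hyperplane while storing a number of examples that grows with neither $n$ nor the dimension. How many passes over the data does it need? The Perceptron uses $O(\gamma^{-2})$. We determine the answer under each of the three usual orderings of the data.

If the data are shuffled, either once or before every pass, the answer is $\Theta(\gamma^{-2/3})$. It is attained by an efficient working-set method that stores $O(\gamma^{-4})$ examples. If the data come in a fixed worst-case order, the answer is $1/(\sqrt{12}\,\gamma)$, up to an additive error of two passes. Both lower bounds hold for arbitrary randomized algorithms with $n^{o(1)}$ bits of memory. Shuffling therefore changes the exponent of the optimal epoch complexity. The result for shuffled data extends to approximate margin maximization.

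## 1 Introduction

Throughout, $\|\cdot\|$ is the euclidean norm. We multiply each feature vector by its label, so that a dataset is a list $x_1,\ldots,x_n\in\mathbb R^d$ with $\|x_i\|\le 1$. For $w\neq0$, put
$$
\gamma(w):=\min_{i\in[n]}\frac{\langle w,x_i\rangle}{\|w\|},\qquad \gamma^{\rm opt}:=\operatorname{dist}\big(0,\operatorname{conv}\{x_1,\ldots,x_n\}\big).
$$
By duality, $\gamma^{\rm opt}=\max_w\gamma(w)$ if the data are separable, and $\gamma^{\rm opt}=0$ otherwise. For $0\le\beta<\gamma\le1$, we study the following task.

> **Sep$(\gamma,\beta)$.** Either return $w$ with $\gamma(w)>\beta$, or correctly report that $\gamma^{\rm opt}<\gamma$.

The case $\beta=0$ asks for a separating hyperplane. Taking $\beta$ close to $\gamma$ amounts to training a hard-margin support vector machine (SVM). We write $\kappa:=\sqrt{\gamma^2-\beta^2}$.

The algorithm reads the data in passes, or epochs, under one of three orderings.

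- *Fixed order:* every pass uses the same worst-case order.
- *Single shuffling:* every pass uses the same uniformly random order.
- *Random reshuffling:* the passes use independent uniformly random orders.

It must succeed with probability at least $2/3$ on every dataset. We ask how many passes are needed when the margin is fixed, the dataset is arbitrarily large, and the memory is small.

### 1.1 Summary of main contributions

- Theorem 1 shows that, under either kind of shuffling, $O(\kappa^{-2/3})$ passes and $\operatorname{poly}(1/\kappa)$ stored examples suffice. Neither bound depends on $n$ or $d$. For $\beta$ bounded away from $1$, this number of passes is optimal up to a constant factor.
- Theorem 2 shows that, in a fixed order, the optimal number of passes for Sep$(\gamma,0)$ lies in the interval
$$
\left[\frac{1}{\sqrt{12}\,\gamma}-\frac1{\sqrt{12}},\ \ \frac{1}{\sqrt{12}\,\gamma}+2\right].
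$$
Hence a single shuffle saves a factor of order $\gamma^{-1/3}$, and shuffling before every pass saves at most a further constant factor.

### 1.2 Related works

The Perceptron needs $O(\gamma^{-2})$ passes (Novikoff, 1962), and coreset methods solve Sep$(\gamma,\beta)$ in $O(\kappa^{-2})$ passes (Gärtner and Jaggi, 2009). These are the best published bounds we know that are free of both $n$ and $d$. Acceleration gives $O(\sqrt{\log n}/\gamma)$ passes (Soheili and Peña, 2012). Streaming versions of the algorithm of Clarkson (1995) use a number of passes that grows with $d$ (Assadi et al., 2019; Çekirge et al., 2025).

The exponent $2/3$ is known from oracle models. Carmon et al. (2021) obtain it for minimizing a maximum of $n$ convex losses, with factors of $\log n$ in the upper bound. Kornowski and Shamir (2025) obtain it as a lower bound for linear separation by matrix–vector products. Oracle lower bounds restrict how the data are accessed, so they do not cover general streaming algorithms. Our results show that $O(\gamma^{-2/3})$ passes, with no dependence on $n$, are achievable in small memory after a shuffle and are not achievable in a fixed order.

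For a single pass, Dagan et al. (2019) prove memory lower bounds for linear separation. Giliberti et al. (2026) find the optimal one-pass approximation ratio for the related minimum enclosing ball problem. The effect of shuffling on particular optimizers has also been studied, for example by Safran and Shamir (2020). Our comparison is between the best possible algorithms for each ordering.

Several ingredients of our proofs come from earlier work. Collecting all violators of a sampled solution is due to Clarkson (1995), and our memory bound is a leave-one-out argument in the style of Gärtner and Welzl (2001). Lemma 1 is a form of the bound on distance by margin deficit of Dohmatob (2020). Nearly orthogonal decoys appear in Agarwal and Sharathkumar (2015), and chains of differences are standard in oracle lower bounds. Chakrabarti et al. (2016) used tree pointer jumping to prove lower bounds for randomly ordered streams.

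## 2 Main results

### 2.1 Preliminaries on memory and pointer jumping

Our algorithms store examples and integer counters of size at most $n$. Everything else they use can be recomputed from these.

Our lower bounds apply to any algorithm that keeps $s$ bits between consecutive examples. It may know $n$, $d$ and its position in the stream, and it may use unlimited computation and a free random tape. Each example in our hard instances takes $O(\log n)$ bits to describe. An algorithm that stores boundedly many examples and counters therefore has $s=O(\log n)$ on them.

We will use one result from communication complexity. Take the complete $t$-ary tree of depth $L$. Label every internal vertex with a pointer to one of its children, and every leaf with a bit. *Tree pointer jumping* asks for the bit reached by following the pointers from the root. There are $L+1$ parties, and party $j$ sees all labels except those at depth $j$. They speak once each, in the order $0,1,\ldots,L$, and the last party announces the answer.

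**Proposition 1** (Viola and Wigderson, 2009). *For every fixed $L\geq1$, a randomized protocol of this form that solves tree pointer jumping with error at most $1/3$ communicates $\Omega(t)$ bits.*

Public coins may be allowed, since they save only $O(\log t)$ bits (Newman, 1991). The bound also holds for protocols that succeed with probability $0.6$ on uniformly random labels. Indeed, a public random automorphism of the tree and public random flips of the leaf bits make any input uniform. The last party knows which leaf is reached and can undo its flip. A majority vote over a constant number of parallel repetitions then reduces the error.

### 2.2 Statement of main results

Put $\gamma_0:=\kappa/\sqrt{1-\beta^2}$, so that $\gamma_0=\kappa=\gamma$ when $\beta=0$. In part (b) of each theorem, the implied constants may depend on $\gamma,\beta,p$, and the assertion is for infinitely many $n$.

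**Theorem 1** (Shuffled data). *The following hold under single shuffling and under random reshuffling.*

*(a) There is an algorithm for* Sep$(\gamma,\beta)$ *that makes at most $2\lceil2\kappa^{-2/3}\rceil$ passes and is always correct. In expectation it stores $O(\gamma^4\kappa^{-8})$ examples and counters.*

*(b) If $p\le\gamma_0^{-2/3}/28$, then every $p$-pass algorithm for* Sep$(\gamma,\beta)$ *needs $\Omega(n^{1/(16p)})$ bits, even in dimension $O(\log n)$.*

Apart from inner products and a final weighted average, the algorithm in (a) only solves $O(\gamma^2\kappa^{-4})$ hard-margin SVM problems on stored examples. By Markov's inequality, capping its memory at three times the expected bound leaves a success probability of at least $2/3$.

Our second result concerns unshuffled data.

**Theorem 2** (Fixed order).

*(a) If $p>1+1/(\sqrt{12}\,\gamma)$, then a deterministic $p$-pass algorithm solves* Sep$(\gamma,0)$ *while storing a number of examples and counters that depends only on $\gamma$ and $p$.*

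*(b) If $p<(1/\gamma_0-1)/\sqrt{12}$, then every $p$-pass algorithm for* Sep$(\gamma,\beta)$ *needs $\Omega(n^{1/p})$ bits, even in dimension $O(\log n)$.*

The memory in Theorem 2(a) is large: it is $\exp(\operatorname{poly}(1/\gamma))$ for $p=2+\lceil1/(\sqrt{12}\,\gamma)\rceil$. The role of that algorithm is to show that the lower bound is sharp.

**Remark 1.** An algorithm that works only under the promise $\gamma^{\rm opt}\ge\gamma$ can check its output in one more pass. Both lower bounds therefore apply to the promise problem, with the loss of one pass.

**Remark 2.** Let $w^{\rm opt}$ be the max-margin unit vector. Every separating unit vector $w$ satisfies $\|w-w^{\rm opt}\|\le2\sqrt{1-\gamma(w)/\gamma^{\rm opt}}$ (Dohmatob, 2020). Take $\gamma=\gamma^{\rm opt}$ and $\beta=(1-\rho^2/4)\gamma$, with $0<\rho\le1$. Theorem 1(a) then locates $w^{\rm opt}$ to within distance $\rho$ in $O((\rho\gamma)^{-2/3})$ passes.

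## 3 Proof of main results

**Notations.** Let $R:=1/\gamma$ and $a_+:=\max(a,0)$. For a set $K$ of examples, let $w(K)$ be the vector of least norm with $\langle w,x\rangle\ge1$ for all $x\in K$, when one exists. In particular $w(\emptyset)=0$. If $\gamma^{\rm opt}\ge\gamma$, then every $w(K)$ exists and has norm at most $R$. Given a tolerance $\varepsilon\in(0,1)$, we say that $x$ *violates* $w$ if $\langle w,x\rangle<1-\varepsilon$.

We begin with a bound on how far an SVM solution moves when its margin changes.

**Lemma 1.** *If $K\subseteq K'$ and $w(K')$ exists, then*
$$\|w(K')-w(K)\|^2\le\|w(K')\|^2-\|w(K)\|^2.$$

*Proof.* The vector $w(K)$ is the projection of the origin onto a closed convex set containing $w(K')$. Thus $\langle w(K),w(K')-w(K)\rangle\ge0$, which is equivalent to the claim. ∎

For the lower bounds, note that the map $x\mapsto(\beta,\sqrt{1-\beta^2}\,x)$ sends the unit ball into the unit ball. It changes $(\gamma^{\rm opt})^2$ into $\beta^2+(1-\beta^2)(\gamma^{\rm opt})^2$. An algorithm for Sep$(\gamma,\beta)$, run on the images, therefore distinguishes
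$$
\gamma^{\rm opt}=0\qquad\text{from}\qquad\gamma^{\rm opt}\ge\gamma_0. \tag{1}
$$
In the first case its only correct answer is the report, and in the second it must return a vector. It suffices to prove the lower bounds for (1).

### 3.1 Shuffled data

**Proof of Theorem 1(a).** Set
$$
\varepsilon=\frac{\kappa^2}{4\gamma^2},\qquad q=\lceil2\kappa^{-2/3}\rceil,\qquad M=\lceil R^2/\varepsilon^2\rceil,\qquad B=M+q.
$$
Cut each pass into $2B$ consecutive blocks, with sizes drawn from the uniform multinomial distribution. Use one cut for all passes under single shuffling, and independent cuts under reshuffling. Equivalently, the examples have independent uniform arrival times in $[0,2B)$, and block $b$ consists of those arriving in $[b-1,b)$. The times are shared by all passes under single shuffling and redrawn under reshuffling.

*The algorithm.* Maintain a set $K$, initially empty, and the vector $w=w(K)$. If $w(K)$ ever fails to exist or has norm greater than $R$, stop and report that $\gamma^{\rm opt}<\gamma$. For $j=1,\ldots,q$, make two passes.

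1. **Probe.** Examine blocks in order, starting from the first block number not examined in an earlier probe. If a block contains a violator of the current $w$, add the first such example to $K$, update $w$, and move to the next block. If it contains none, call it *clean*, set $w_j=w$, and end the probe.
2. **Collect.** Add all violators of $w_j$ in the dataset to $K$. If there are none, return $w_j$. Otherwise set $w_j^+=w(K)$ and $\delta_j=\|w_j^+-w_j\|>0$.

After round $q$, return
$$
z=\frac1H\sum_{j=1}^q\frac{w_j}{\delta_j},\qquad\text{where } H=\sum_{j=1}^q\frac1{\delta_j}.
$$

An insertion by a probe moves $w$ by more than $\varepsilon$. By Lemma 1 it raises $\|w\|^2$ by more than $\varepsilon^2$. So the probes insert at most $M$ examples and examine at most $B$ blocks in total, and the algorithm is well defined.

*Correctness.* The report is correct whenever it is made. A vector $w_j$ returned early is also correct, since $\beta\|w_j\|\le\sqrt{1-4\varepsilon}<1-\varepsilon$. It remains to consider $z$.

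Each example $x$ violates at most one of $w_1,\ldots,w_q$, because it belongs to $K$ afterwards. If it violates $w_j$, then $\langle w_j,x\rangle\ge\langle w_j^+,x\rangle-\delta_j\ge1-\delta_j$. Therefore
$$
\langle z,x\rangle\ge1-\varepsilon-1/H\qquad\text{for every example }x. \tag{2}
$$

Lemma 1 gives $\|w_j\|^2\le R^2-\sum_{i\ge j}\delta_i^2$. Put $H_i=\sum_{j\le i}1/\delta_j$ and $G=\sum_i\delta_i^2H_i$. By convexity of the squared norm,
$$
\|z\|^2\le R^2-G/H. \tag{3}
$$
Since $\sum_i(H_i-H_{i-1})/\sqrt{H_i}\le2\sqrt H$, Hölder's inequality yields
$$
q=\sum_{i=1}^q(\delta_i^2H_i)^{1/3}\Big(\frac1{\delta_i\sqrt{H_i}}\Big)^{2/3}\le G^{1/3}(2\sqrt H)^{2/3}.
$$
Thus $1/(GH)\le4/q^3\le\kappa^2/2$. With (3), this gives $H^{-2}\le\frac{\kappa^2}{2}(R^2-\|z\|^2)$. By Cauchy–Schwarz,
$$
\beta\|z\|+\frac1H\le R\sqrt{\beta^2+\kappa^2/2}=\sqrt{1-2\varepsilon}<1-\varepsilon.
$$
Together with (2), this shows that $z\ne0$ and $\gamma(z)>\beta$.

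*Memory.* For $i\in[n]$, define *run $i$* to be the run in which the probes ignore $x_i$, while the collecting passes treat it normally. A collected set does not depend on the order. Hence run $i$ depends only on the arrival times of the other examples. Let $E_{i,b}$ be the event that, in run $i$, block $b$ is examined and is clean, and $x_i$ violates the current vector.

Suppose the true run collects $x_i$ after finding block $b$ clean. Members of $K$ are never violators, so no probe has selected $x_i$ up to that point. The true run therefore agrees with run $i$ through block $b$, and $E_{i,b}$ holds. So the expected number of collected examples is at most $\sum_{i,b}\mathbb P(E_{i,b})$.

Let $F_{i,b}\subseteq E_{i,b}$ be the event that, in addition, $x_i$ lies in block $b$ and in none of the blocks $1,\ldots,b-1$. Here each block is taken in the pass in which run $i$ examines it. Condition on the times of the other examples.

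- Under single shuffling, the additional requirement has probability $1/(2B)$.
- Under reshuffling, $x_i$ lies in block $b$ with probability $1/(2B)$. Independently, it avoids the at most $B$ blocks examined in earlier passes with probability at least $1/2$.

In both cases $\mathbb P(F_{i,b})\ge\mathbb P(E_{i,b})/(4B)$.

On $F_{i,b}$, the two runs agree before block $b$, and $x_i$ is the only violator in that block. So the true probe selects it there. The probes select at most $M$ examples, whence $\sum_{i,b}\mathbb P(F_{i,b})\le M$. We conclude that
$$
\mathbb E|K|\le M+4BM=O(\gamma^4\kappa^{-8}).\qquad∎
$$

**Proof of Theorem 1(b).** Let $L=16p$, so that $5L^3\le\gamma_0^{-2}$. Take the complete $N$-ary tree of depth $L$, with $n=\Theta(N^L)$ vertices. Give it independent uniform pointers $f(v)$ and leaf bits $\sigma_v\in\{0,1\}$. Let $v_0,\ldots,v_L$ be the path obtained by following the pointers from the root.

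*Step 1: the dataset.* Fix unit vectors $u_v$, one for each vertex, all orthogonal to a unit vector $e$, with $|\langle u_v,u_{v'}\rangle|\le\eta$ for $v\ne v'$. Random sign vectors achieve this in dimension $O(\eta^{-2}\log n)$. Each vertex contributes one example:
$$
x_v=\begin{cases}-\frac12e+\frac12u_{f(v)},&v\text{ the root},\\[2pt] \frac1{2L}e+\frac12(u_{f(v)}-u_v),&v\text{ any other internal vertex},\\[2pt] \frac1{2L}e-\frac12\sigma_vu_v,&v\text{ a leaf}.\end{cases}
$$
For small $\eta$, these lie in the unit ball. If $\sigma_{v_L}=1$, then $\sum_{j=0}^Lx_{v_j}=0$, so $\gamma^{\rm opt}=0$. If $\sigma_{v_L}=0$, take
$$
w=2Le+2(L+1)\sum_{j=1}^Lu_{v_j}.
$$
Up to errors of order $\eta$, with constants depending only on $L$, we have $\langle w,x_v\rangle=1$ for every $v$ and $\|w\|^2=4L^2+4L(L+1)^2<5L^3$. For the first claim, note that the children of a vertex off the path are also off the path. So $\gamma^{\rm opt}\ge\gamma_0$ once $\eta$ is small enough in terms of $L$. An algorithm for (1) therefore computes $\sigma_{v_L}$ with probability at least $2/3$.

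*Step 2: a subtree whose layers arrive together.* Generate the orders by uniform arrival times in $[0,1]$, independent of the labels. Splitting each pass at time $1/2$ gives $2p$ *half-passes*. The *type* of a vertex records which half it belongs to in each pass. Types are independent and uniform on a set of size $2$ under single shuffling, and of size $2^p$ under reshuffling.

The *signature* of $v$ is the sequence of types of $v,f(v),f(f(v)),\ldots$, down to a leaf. Call a child of $v$ *compatible* if its signature equals that of $v$ with the first entry removed.

The signatures of the $N$ children of a vertex are independent, and each possible value has probability at least $2^{-pL}$. Set $t=\lfloor2^{-pL-1}N\rfloor$. By Chernoff's bound and a union bound, with probability $1-o(1)$ as $N\to\infty$, every internal vertex has at least $t$ compatible children.

Condition on all arrival times and all signatures, and suppose this event holds. By induction from the leaves, the conditioning constrains the pointers in exactly one way: each must point to a compatible child. The pointers are therefore independent and uniform on the compatible children.

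For each internal vertex $v$, draw a uniform $t$-element set $C(v)$ of compatible children containing $f(v)$, and condition on these sets too. The pointers remain independent, and $f(v)$ is uniform on $C(v)$. Starting from the root, the sets $C(v)$ define a $t$-ary subtree $\mathcal T$ of depth $L$, whose labels are independent and uniform. Moreover, all its vertices at depth $j$ have the same type $\tau_j$, where $(\tau_0,\ldots,\tau_L)$ is the signature of the root.

*Step 3: a protocol on $\mathcal T$.* Treat as public coins the variables conditioned on above, the labels outside $\mathcal T$, and the algorithm's random tape. Party $j$ can then construct every example except those at depth $j$ of $\mathcal T$. In particular, it can simulate any half-pass that excludes type $\tau_j$.

The parties simulate the algorithm in turn. Party $j$ starts where the previous party stopped. It continues until the next half-pass includes type $\tau_j$, or until all passes are finished. It then sends the $s$-bit memory state.

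Unconditionally, $\tau_0,\ldots,\tau_L$ are independent uniform types. The starting point of party $j$ depends only on $\tau_0,\ldots,\tau_{j-1}$. So, while half-passes remain, each party completes at least one with conditional probability $1/2$. By Hoeffding's inequality, the simulation is left unfinished with probability at most
$$
\mathbb P\big(\operatorname{Bin}(16p,1/2)<2p\big)\le e^{-9p/2}<0.02.
$$
For large $N$, the protocol thus solves tree pointer jumping on uniform labels with probability at least $0.6$, using $O(Ls)$ bits. Proposition 1 gives $s=\Omega(t)=\Omega(n^{1/L})$. ∎

### 3.2 Fixed order

The upper bound uses iterates with mutually orthogonal increments. Averaging them across passes leaves an error described by a sawtooth function. Its mean square, $1/12$, is the constant in the theorem.

**Proof of Theorem 2(a).** Choose $\varepsilon\in(0,1)$ with $(p-1)(1-\varepsilon)>R/\sqrt{12}$. If $p\ge2+R/\sqrt{12}$, one may take $\varepsilon=1/p$. Put $m=\lceil4R^2/\varepsilon^2\rceil$ and $\eta=\varepsilon/(2\sqrt m)$.

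For every $c\in(\eta\mathbb Z)^m$ with $\|c\|\le R$, run the following procedure in parallel for $p$ passes. Maintain an orthonormal list $e_1,\ldots,e_j$, initially empty, and the vector $v=\sum_{l\le j}c_le_l$. On reading a violator $x$ of $v$, let $e_{j+1}$ be the normalized component of $x$ orthogonal to the list, and add $c_{j+1}e_{j+1}$ to $v$. Discard the copy if the list already had length $m$, if this component is zero, or if $x$ still violates the updated vector.

Each copy stores at most $m$ examples, with their pass numbers and positions. This gives the memory bound.

*If $\gamma^{\rm opt}\ge\gamma$, some copy survives.* Let $w^*$ have norm at most $R$ and satisfy $\langle w^*,x_i\rangle\ge1$ for all $i$. Define $c_l$ recursively by rounding $\langle w^*,e_l\rangle$ towards zero, and set unused entries to zero. This is legitimate because $e_l$ is determined by the stream and $c_1,\ldots,c_{l-1}$. Bessel's inequality gives $\|c\|\le R$.

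Let $P$ be the projection onto the current span. While $j\le m$, we have $\|v-Pw^*\|\le\varepsilon/2$. A violator $x$ thus satisfies $\langle w^*,x-Px\rangle>\varepsilon/2$. It follows that $x\ne Px$ and $\langle w^*,e_{j+1}\rangle>\varepsilon/2$. By Bessel's inequality, this happens fewer than $m$ times. After the update, $x$ lies in the span, so $\langle v,x\rangle\ge1-\varepsilon/2$. This copy is therefore never discarded.

If no copy survives, the algorithm correctly reports that $\gamma^{\rm opt}<\gamma$.

*Any surviving copy yields a separator.* Its increments $g_l=c_le_l$ are nonzero and orthogonal, and $T:=\sum_l\|g_l\|^2$ lies in $(0,R^2]$. Say that $g_l$ was added in pass $q_l$, at position $i_l$. Partition $[0,1]$ into intervals $I_l$ of lengths $\|g_l\|^2/T$, arranged by increasing position $i_l$, regardless of the pass. Let $\theta_l$ be the midpoint of $I_l$. Return
$$
z=\sum_l\big(p-q_l+\tfrac12-\theta_l\big)_+\,g_l.
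$$

Fix a position $i$. Put $\chi_l=\mathbf 1\{i_l\le i\}$ and $\theta=\sum_l\chi_l|I_l|$. Let $v^{(q)}$ be the value of $v$ just after $x_i$ is processed in pass $q$, so that $\langle v^{(q)},x_i\rangle\ge1-\varepsilon$. Counting how often each increment occurs gives
$$
y:=v^{(1)}+\cdots+v^{(p-1)}+(1-\theta)v^{(p)}=\sum_l(p-q_l+\chi_l-\theta)_+\,g_l.
$$
Define $\psi(a)=\mathbf 1\{a<\theta\}+a-\theta-\frac12$. The coefficients of $g_l$ in $y$ and in $z$ differ by at most $|\psi(\theta_l)|$. Also, $\psi$ is affine on the interior of each $I_l$. Orthogonality and Jensen's inequality give
$$
\|y-z\|^2\le T\sum_l|I_l|\,\psi(\theta_l)^2\le T\int_0^1\psi(a)^2\,da=\frac T{12}.
$$
Hence $\langle z,x_i\rangle\ge(p-1)(1-\varepsilon)-R/\sqrt{12}>0$. ∎

For the lower bound we need the following lemma, proved in Appendix A. Let $\Pi_r$ denote the projection of $\mathbb R^L$ that keeps the first $r$ coordinates and sets the others to zero.

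**Lemma 2.** *Fix $k\ge2$, $p\ge1$, $L=kp$, $\eta>0$, and vectors $a_1,\ldots,a_k$ in the unit ball of $\mathbb R^L$. There is $c>0$ such that, for every $N\geq2$, there are distributions $\mathcal P,\mathcal Q$ on sequences of $n=kN^p$ points in the unit ball of $\mathbb R^d$, with $d=O(\log n)$, that satisfy the following.*

*(i) Under $\mathcal P$, the sequence contains $Ja_1,\ldots,Ja_k$ for some linear isometry $J:\mathbb R^L\to\mathbb R^d$.*

*(ii) Under $\mathcal Q$, with probability at least $0.99$, there is a linear isometry $J$ such that every point $x$ satisfies $\|J^\top x-\Pi_ra_i\|\le\eta$ for some $i\in[k]$ and some $r\in[L]$ with $r\equiv i\pmod k$.*

*(iii) For any algorithm that makes $p$ passes over the sequence with at most $cN$ bits, the acceptance probabilities under $\mathcal P$ and $\mathcal Q$ differ by at most $0.1$.*

**Proof of Theorem 2(b).** Put $A=\sqrt{12}\,pk/\sqrt{k^2-1}$. By hypothesis, we can choose $k$ large and $\eta$ small so that $1/(1+A)-\eta\ge\gamma_0$. Let $\phi$ be the $k$-periodic function on $\mathbb Z$ with
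$$
\phi(j)=1-\frac{6j(k-j)}{k^2-1},\qquad0\le j\le k.
$$
Then $\phi(0)=1$ and $|\phi|\le1$. Summing over one period gives
$$
\sum_{j=0}^{k-1}\phi(j)=0,\qquad\sum_{j=0}^{k-1}\big(\phi(j+1)-\phi(j)\big)^2=\frac{12k}{k^2-1}. \tag{4}
$$

Let $L=kp$, $\alpha=\sqrt{1+A}$ and $\mu=\sqrt{A(1+A)/L}$. Define $w=(\alpha,\mu,\ldots,\mu)\in\mathbb R^L$, so that $\|w\|\le1+A$. For $i\in[k]$, define $a_i\in\mathbb R^L$ by
$$
a_i(1)=\frac{\phi(1-i)}\alpha,\qquad a_i(r)=\frac{\phi(r-i)-\phi(r-1-i)}\mu\quad(2\le r\le L).
$$
By (4), we have $\sum_ia_i=0$ and
$$
\|a_i\|^2\le\frac1{\alpha^2}+\frac{12kp}{(k^2-1)\mu^2}=\frac1{1+A}+\frac A{1+A}=1.
$$
By telescoping, $\langle w,\Pi_ra_i\rangle=\phi(r-i)$, which equals $1$ when $r\equiv i\pmod k$.

Now apply Lemma 2. Under $\mathcal P$, the origin is in the convex hull of the data, so $\gamma^{\rm opt}=0$. Under $\mathcal Q$, with probability at least $0.99$, every example satisfies $\langle Jw,x\rangle\ge1-\eta\|w\|$, and so $\gamma^{\rm opt}\ge\gamma_0$. The acceptance probabilities of an algorithm for (1) therefore differ by at least $0.99\cdot\frac23-\frac13>0.1$. It must use more than $cN=\Omega(n^{1/p})$ bits. ∎

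## 4 Concluding remarks

When the number of stored examples cannot grow with the dataset, finding a separator takes $\Theta(\gamma^{-2/3})$ passes on shuffled data and $1/(\sqrt{12}\,\gamma)+O(1)$ passes in a fixed order. The lower bounds concern fixed $\gamma$ and large $n$; their constants deteriorate exponentially in a power of $p$.

Two questions remain. The first is whether the fixed-order bound can be attained with $\operatorname{poly}(1/\gamma)$ stored examples. The second is to find the leading constants for shuffled data, and to decide whether they differ between single shuffling and random reshuffling.

## A Omitted technical proofs

**Proof of Lemma 2.** Let $b=\lceil2\eta^{-2}\ln(200nL)\rceil$ and $d=Lb$. Call the elements of $U=\{\pm b^{-1/2}\}^b$ *symbols*. A string $v\in U^L$ defines the linear isometry
$$J_va=(a(1)v_1,\ldots,a(L)v_L).$$

*Construction.* Take $k$ complete $N$-ary trees with levels $1,\ldots,p+1$, the root being at level $1$. A vertex at level $g$ of tree $i$ carries one symbol for each coordinate $r\in[L]$ with
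$$
(g-2)k+i<r\le(g-1)k+i.
$$
Each root-to-leaf path in tree $i$ thus spells a string $v\in U^L$, and contributes the point $J_va_i$. The stream lists the points of tree $1$, then those of tree $2$, and so on, with the leaves in a fixed order.

For $\ell\in\{0,\ldots,p+1\}^k$, define a distribution $\mathcal H_\ell$ as follows. Draw $u\in U^L$ uniformly. In each tree $i$, choose a uniform root-to-leaf path, and let its first $\ell_i$ vertices copy their symbols from $u$. All other symbols are independent and uniform. Set
$$\mathcal P=\mathcal H_{(p+1,\ldots,p+1)},\qquad\mathcal Q=\mathcal H_{(p,\ldots,p)}.$$

*Parts (i) and (ii).* Take $J=J_u$. Part (i) is immediate. Under $\mathcal Q$, a string $v$ in tree $i$ copies $u$ up to some coordinate $r\in[L]$ with $r\equiv i\pmod k$, and its later symbols are independent of $u$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ all these later symbols, in all strings, satisfy $|\langle u_j,v_j\rangle|\le\eta$. The $j$th coordinate of $J_u^\top J_va_i$ is $a_i(j)\langle u_j,v_j\rangle$, so (ii) follows.

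*Part (iii).* Fix the random tape of an $s$-bit algorithm. It becomes a deterministic protocol with $k$ players and $L$ turns. At turn $r=(g-1)k+i$, player $i$ processes tree $i$ in pass $g$ and announces the memory state $Z_r$.

Let $h_j(r)$ be the number of turns of player $j$ among the first $r$. Call $\ell$ *$r$-admissible* if $\ell\ge h(r)$ coordinatewise. Let $D_r$ be the largest total variation distance between the laws of $(u,Z_1,\ldots,Z_r)$ under two $r$-admissible vectors. Clearly $D_0=0$. We claim that
$$
D_r\le2\big(D_{r-1}+\sqrt{Ls/N}\big). \tag{5}
$$
Let $r=(g-1)k+i$, and let $\ell$ be $r$-admissible. Let $\ell'$ be $h(r)$ with its $i$th entry replaced by $\ell_i$. We make two comparisons.

*First, compare $\ell$ with $\ell'$.* Both are $(r-1)$-admissible, so the laws of $(u,Z_{<r})$ are within $D_{r-1}$. Given $u$, the trees are independent. The inputs consistent with a given transcript form a product set. Hence the conditional law of tree $i$ given $(u,Z_{<r})$ depends on $\ell$ only through $\ell_i$. The same is then true of $Z_r$. Since $\ell_i=\ell_i'$, the laws of $(u,Z_{\le r})$ are also within $D_{r-1}$.

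*Second, compare $\ell'$ with $h(r)$.* We may assume that $\ell_i>g$. Let $\nu$ be the vertex at level $g$ on the chosen path in tree $i$. Let $Y_1,\ldots,Y_N$ be the labelled subtrees rooted at its children. Let $W$ consist of $u_{\le r}$, the vertex $\nu$, and all symbols of all trees outside these subtrees.

The other trees depend on $u$ only through $u_{\le r}$. So, under both distributions, $W$ has the same law, $u_{>r}$ is uniform given $W$, and $Y_1,\ldots,Y_N$ are independent and uniformly labelled given $W$. The transcript $Z_{\le r}$ is a function of $(W,Y_1,\ldots,Y_N)$. Thus $(W,Z_{\le r})$ has the same law under both.

Under $\mathcal H_{h(r)}$, the suffix $u_{>r}$ is independent of $(W,Z_{\le r})$. Under $\mathcal H_{\ell'}$, it can be generated from $Y_S$ and fresh randomness, where the index $S$ of the next vertex on the chosen path is uniform and independent of $(W,Y_1,\ldots,Y_N)$. By data processing and the conditional independence of the $Y_j$,
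$$
I(u_{>r};Z_{\le r}\mid W)\le\frac1N\sum_{j=1}^NI(Y_j;Z_{\le r}\mid W)\le\frac{I(Y_1,\ldots,Y_N;Z_{\le r}\mid W)}N\le\frac{Ls}N.
$$
By Pinsker's inequality, the two laws of $(u,Z_{\le r})$ are within $\sqrt{Ls/N}$.

Every $r$-admissible law is therefore within $D_{r-1}+\sqrt{Ls/N}$ of the law under $h(r)$. The triangle inequality gives (5), and hence $D_L\le2^{L+1}\sqrt{Ls/N}$. Both $\mathcal P$ and $\mathcal Q$ come from $L$-admissible vectors. Part (iii) follows with $c=1/(400\,L\,4^L)$. ∎
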